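# Unclustered Sparse Vectors in the Null Space of the Delsarte-Goethals Frame

Claude

*Autonomous unpublished manuscript*

## Abstract

The Delsarte-Goethals frame (DGF) is a deterministic compressive sensing matrix with $N=2^m$ rows, formed by concatenating orthonormal bases. Its familiar sparse null vectors are clustered on dyadic intervals or, more generally, on affine subspaces of column labels. We determine the sparsity exponent up to which such clustering is unavoidable. For every $\varepsilon>0$, all large $m$, and every DGF of order $r\le m/4$ with at least two bases, we show that the null space is spanned by $N^{1/2+\varepsilon}$-sparse vectors that are nearly as unclustered as possible. Each uses two bases and has at most $d(\log d)^{C}$ nonzeros in every affine subspace of dimension $4\le d\le m/C$ within a basis, where $C$ depends only on $\varepsilon$. Conversely, when the order and the number of bases are fixed, null vectors of sparsity $N^{1/2+o(1)}$ must contain affine subspaces of unbounded dimension in their supports. The construction is probabilistic. Its main ingredient is a nonzero function with only $N^\varepsilon$ Walsh coefficients whose support is subspace-evasive.

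## I. Introduction

Compressive sensing (CS) seeks to recover a sparse vector $f$ from measurements $y=\Phi f$, where $\Phi$ has $N$ rows and $\mathcal C>N$ columns. The Delsarte-Goethals frame (DGF) is a deterministic choice of $\Phi$ for which most sufficiently sparse vectors are recoverable [2–4]. Such average-case guarantees do not say which supports are exceptional. This matters because the supports met in applications are rarely uniformly distributed.

Duarte, Jafarpour, and Calderbank [1] identified one family of exceptions. They showed that the null space of the DGF contains sums and differences of Haar wavelets, whose nonzeros fill two dyadic intervals. They attributed the weak performance of the DGF in imaging to this clustering and proposed raster scannings that dissipate it. They also raised the possibility of constructing more general sparse null vectors, with a complete null space characterization as the longer-term aim.

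There is a natural candidate for such a characterization. A dyadic interval of labels is an affine subspace, or *flat*, of $\mathbb F_2^m$. Flats also support the Dirac combs, which attain equality in the uncertainty principle [5]. They underlie the standard sparse dependencies in Kerdock frames [6] and the lower bound of [7] for subsampled Hadamard matrices. In the cyclic setting, Candès and Romberg remarked on how hard it is to produce examples other than combs [8]. One might therefore expect every null vector with, say, $N^{0.51}$ nonzeros to fill a sizable part of some large flat.

In this paper, we show that this expectation fails at every exponent above $1/2$. For large DGFs of order $r\le m/4$, we construct null vectors on any two bases that have at most $N^{1/2+\varepsilon}$ nonzeros. Of the $2^d$ positions in any $d$-dimensional flat, only $d\operatorname{polylog}d$ are nonzero, and this holds for $d$ up to a constant multiple of $m$. Since any $d+1$ labels lie in a common $d$-dimensional flat, the bound is optimal up to its logarithmic factor.

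A converse shows that the exponent $1/2$ is sharp when the order and the number of bases are fixed. Together, the two results determine the largest dimension of a flat that the support of an $N^{1/2+\varepsilon}$-sparse null vector must contain. It is $\Theta(\log(1/\varepsilon))$ for small $\varepsilon$ and large $N$.

Section II gives background and discusses earlier work. Section III states the results, Section IV gives applications, and Section V concludes. The main proofs are in the appendices.

## II. Background and Related Work

### A. The Delsarte-Goethals Frame

All logarithms are to base 2, and $N=2^m$. The set $DG(m,r)$ consists of binary symmetric $m\times m$ matrices whose pairwise differences have rank at least $m-2r$ over $\mathbb F_2$. We use no other property of this set. Each $P\in DG(m,r)$ defines an orthonormal basis $\Gamma_P$ with columns

$$\Phi_{P,b}(x)=N^{-1/2}\,\mathrm i^{\,xPx^\top+2bx^\top},\qquad x,b\in\mathbb F_2^m,$$

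where the exponent is computed modulo 4. A $DGF(m,r)$ with $R$ bases is a matrix $\Phi=[\Gamma_{P_1}\ \cdots\ \Gamma_{P_R}]$ with distinct $P_1,\dots,P_R\in DG(m,r)$. This includes the real-valued version built from zero-diagonal matrices. We call $r$ the order of the frame and write $\mathcal N(\Phi)$ for its null space.

We denote by $H_m$ the unitary Walsh-Hadamard matrix, with entries $2^{-m/2}(-1)^{x\cdot\xi}$, and put $\widehat f=H_mf$. We will often use the inequality

$$|\operatorname{supp}\widehat{fg}|\le|\operatorname{supp}\widehat f\,|\,|\operatorname{supp}\widehat g\,|.$$

### B. Flats and Cluster Profiles

The *cluster profile* of a set $A\subseteq\mathbb F_2^m$ is

$$\nu_A(d)=\max\{|A\cap V|: V\text{ is a flat of dimension at most }d\}.$$

For a set $S$ of columns, let $S_P=\{b:(P,b)\in S\}$ and $\nu_S(d)=\max_P\nu_{S_P}(d)$. We say that $S$ contains a flat if some $S_P$ does. Thus $S$ contains a $d$-dimensional flat exactly when $\nu_S(d)=2^d$. At the other extreme, $\nu_S(d)\ge d+1$ as soon as some $S_P$ has more than $d$ elements.

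### C. Related Work

Sets with a small cluster profile are called subspace-evasive, and random sets provide large examples [9]. The difficulty here is that the evasive set must also carry an exact linear dependence, although it has far fewer than $N$ elements. The closest statement we know runs in the opposite direction. By a lemma of Liu [10, Lemma 6.1], a nonzero function with $N^\varepsilon$ Walsh coefficients has a flat of dimension about $\log(1/\varepsilon)$ in its support. Proposition 2 below shows that this is tight within a factor $2+o(1)$ as $\varepsilon\to0$.

Our proof borrows several ideas. We multiply many sums of signs, as Alon and Szegedy did to construct nearly orthogonal vectors [11]. The signs are versions of the addressing functions of Boolean analysis. For all but the largest flats, the addresses come from the lossless expanders of Guruswami, Umans, and Vadhan [12], which are based on Parvaresh-Vardy codes [13]. We use a function field version of these codes [14], their linearity in characteristic two [15], and a determinant argument in the style of [16]. Our converse is an application of the polynomial Freiman-Ruzsa theorem [17], along the lines of approximate duality arguments [18].

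## III. Unclustered Sparse Vectors in the Null Space of the DGF

We start with a standard description of the relation between two bases of the frame.

**Proposition 1.** *Let $P\ne Q$ belong to $DG(m,r)$, and let $\rho$ be the rank of $P+Q$ over $\mathbb F_2$. After its rows and columns are permuted, $\Gamma_Q^*\Gamma_P$ is block diagonal. The row labels and the column labels of each block form flats of dimension $\rho$. In suitable affine coordinates on these flats, the block is $D_1H_\rho D_2$, where $D_1,D_2$ are diagonal and unitary.*

In words, a function $f$ on $\mathbb F_2^\rho$ gives a null vector whose support consists of a copy of $\operatorname{supp}f$ in one basis and a copy of $\operatorname{supp}\widehat f$ in the other. For a Dirac comb, both sets are flats. Our main result makes both sets evasive. It is proven in Appendix A, together with the two propositions of this section.

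**Theorem 1.** *For every $\varepsilon\in(0,1/2]$ there is a constant $C_\varepsilon$ with the following property. Let $m\ge C_\varepsilon$, and let $\Phi$ be a $DGF(m,r)$ with $r\le m/4$ and $R\ge2$ bases. Then $\mathcal N(\Phi)$ is spanned by vectors whose supports $S$ lie in two of the bases, have size at most $N^{1/2+\varepsilon}$, and satisfy*

$$\nu_S(d)\le d(\log d)^{C_\varepsilon}\qquad\text{for }4\le d\le m/C_\varepsilon. \tag{1}$$

*Moreover, these supports contain no flat of dimension*

$$d_\varepsilon=\big\lceil 2\log(1/\varepsilon)+C\log\log(4/\varepsilon)\big\rceil,$$

*where $C$ is an absolute constant.*

The core of the proof is an unbalanced version of the same statement.

**Proposition 2.** *For every $\varepsilon\in(0,1/2]$ there is a constant $C_\varepsilon$ such that, for $m\ge C_\varepsilon$, some function $F:\mathbb F_2^m\to\mathbb Z$ has $F(0)\neq0$, has $|\operatorname{supp}\widehat F|\le 2^{\varepsilon m}$, and has a support $S$ satisfying (1). In addition, for an absolute constant $C_0$,*

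$$\nu_S(d)\le C_0\,\varepsilon^{-2}\,d\,\log^{10}(d/\varepsilon)\qquad\text{for }1\le d\le m/(\log m)^{11}. \tag{2}$$

The next result, proven in Appendix B, shows that clustering does explain failure close to the square-root scale. It also covers approximate null vectors.

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Let $\Phi$ be a $DGF(m,r)$ with $r\le m/4$ and $R$ bases. Suppose that $v\ne0$ has support $S$ of size $K$ and that $\|\Phi v\|_2\le\|v\|_2/2$. Put $L=2^{r+2}RK/\sqrt N$. Then $L\ge 3$, and there are a basis $\Gamma_P$ and a flat $V$ such that*

$$|V|\ge L^{-C_1}K,\qquad |S_P\cap V|\ge L^{-C_1}|V|.$$

*Furthermore, $S$ contains a flat of dimension at least $\log(m/\log L)-C_1$.*

When $r$ and $R$ are fixed and $K\le N^{1/2+\varepsilon}$, we have $L\le N^{2\varepsilon}$ for large $m$. The two theorems therefore give the following threshold.

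**Corollary 1.** *Fix $r$, $R\ge2$, and $\varepsilon\in(0,1/2]$. Let $d^*$ be the largest integer such that every nonzero $N^{1/2+\varepsilon}$-sparse vector in $\mathcal N(\Phi)$ has a $d^*$-dimensional flat in its support. For all sufficiently large $m$,*

$$\log(1/\varepsilon)-C_1-1\ \le\ d^*\ \le\ 2\log(1/\varepsilon)+C\log\log(4/\varepsilon).$$

## IV. Applications

### A. Raster Scannings

Suppose that $R$ is a power of two. The binary digits of a column index then list the number of its basis, followed by its label $b$. Call a raster scanning *affine* if it acts on these digits by an invertible affine map. The deterministic scanning $n\mapsto(n\bmod R)N+\lfloor n/R\rfloor$ of [1] rotates the digits, so it is affine.

A window of $2^d$ consecutive positions is covered by two dyadic intervals of that length. Under an affine scanning, each interval meets each basis in a flat of dimension at most $d$, or not at all. Hence, for $d$ in the range of (1), the vectors of Theorem 1 have at most $4d(\log d)^{C_\varepsilon}$ nonzeros in every such window, under *all affine scannings simultaneously*.

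Splitting one of these vectors between its two bases gives two sparse signals with identical measurements, both unclustered in this sense. This is consistent with the gains reported for images in [1], but it shows that the absence of clusters does not by itself guarantee recovery.

### B. Deleting Columns or Rows

One can try to improve a frame by keeping a set of columns that avoids its structured configurations. Kümmerle and Mixon [19] recently obtained explicit restricted isometries of order $N^{2/3-o(1)}$ in this way, by avoiding lines and conics in a different frame. For the DGF, Theorem 1 shows that evading flats to the extent given by (1) does not ensure even linear independence at any exponent above $1/2$.

A similar statement holds for rows. Take $F$ from Proposition 2 and delete from $H_m$ the rows in $\operatorname{supp}F$. By (2), the remaining rows meet every flat of some constant dimension, so the missing-subspace obstruction of [7] is absent. Nevertheless, they annihilate the $N^\varepsilon$-sparse vector $\widehat F$.

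### C. Thin Sets of Walsh Characters

A set $E$ of characters is a $\Lambda(p)$ set if, for some $0<q<p$, the $L^p$ and $L^q$ norms are equivalent on polynomials with spectrum in $E$. Hare [20] proved that such sets cannot contain parallelepipeds of arbitrarily large dimension. For the Walsh characters, parallelepipeds are flats, and the converse fails for all $p$ at once.

**Corollary 2.** *There is a set of Walsh characters that contains no flat of some fixed dimension and is not a $\Lambda(p)$ set for any $p>0$.*

*Proof.* Take $F_m$ from Proposition 2 with $\varepsilon=1/2$ and $m$ large. By (2), there is a fixed $d$ such that no $\operatorname{supp}F_m$ contains a $d$-dimensional flat. Place these supports in disjoint blocks of coordinates, give each block one extra coordinate equal to 1, and let $E$ be the union.

A flat in $E$ projects onto the extra coordinates as a flat made of unit vectors, which has at most two points. Thus $E$ contains no flat of dimension $d+1$.

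The polynomial $g_m$ with coefficients $F_m$ on the $m$th piece is supported on a set of measure at most $2^{-m/2}$. Hölder's inequality gives $\|g_m\|_q\le2^{-(m/2)(1/q-1/p)}\|g_m\|_p$ for all $0<q<p$. $\square$

## V. Conclusions and Further Work

For a DGF of fixed order with a fixed number of bases, sparse null vectors must contain large flats up to sparsity $N^{1/2+o(1)}$. At every larger exponent, the null space is spanned by vectors with nearly minimal cluster profiles. A characterization of the failing supports in that range must therefore use more than the clustering measured by (1).

Our construction is probabilistic and asymptotic, and an explicit version would be of interest. We also leave open whether the logarithmic factor in (1) can be removed, and what the correct coefficient of $\log(1/\varepsilon)$ is in Corollary 1.

## Appendix A: Proof of Theorem 1

Part A gives a way to make a Walsh-sparse function vanish somewhere on each of many point sequences. Parts B and C use it to prove Proposition 2. Part D balances a function against its transform, and Part E transfers the result to the DGF.

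### A. A Cancellation Lemma

Let $c:\mathbb F_2^m\to\mathbb F_2^w$ be linear, and call its fibers *cells*. A term $t_a$ of a sequence $T=(t_1,\dots,t_\ell)$ in $\mathbb F_2^m$ is *stale* for $c$ if it lies in the affine hull of the earlier terms in its cell. The hull of the empty set is empty. We write $|T|=\ell$.

Now fix $n\ge1$, an even integer $s\ge4$, and linear maps $c_1,\dots,c_{ns}:\mathbb F_2^m\to\mathbb F_2^w$. Call $T$ *admissible* if there are at most $|T|n\sqrt s/2$ pairs $(a,j)$ such that $t_a$ is stale for $c_j$.

**Lemma 1.** *There is an absolute constant $\gamma>0$ with the following property. If a family $\mathcal T$ of admissible sequences satisfies*

$$\sum_{T\in\mathcal T}\exp\big(-\gamma|T|n/\sqrt s\big)<2^{-n}, \tag{3}$$

*then some $F:\mathbb F_2^m\to\mathbb Z$ has $F(0)\ne0$, has $|\operatorname{supp}\widehat F|\le(s4^w)^n$, and vanishes at a term of every $T\in\mathcal T$.*

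*Proof.* For each $j$ and each $y\in\mathbb F_2^w$, choose independently a uniformly random affine function $\varphi_{j,y}:\mathbb F_2^m\to\mathbb F_2$. Split the indices $j$ into groups $J_1,\dots,J_n$ of size $s$, and set

$$h_j(x)=(-1)^{\varphi_{j,c_j(x)}(x)},\qquad g_i=\sum_{j\in J_i}h_j,\qquad F=\prod_{i=1}^n g_i.$$

The indicator of a cell is a combination of at most $2^w$ characters. Hence $h_j$ is a combination of at most $4^w$ characters, which gives the bound on $|\operatorname{supp}\widehat F|$. The values $g_i(0)$ are independent sums of independent signs, so $\Pr[F(0)\neq0]\ge2^{-n}$.

Fix $T\in\mathcal T$ and reveal the values $h_j(t_a)$ in order of increasing $a$. If $t_a$ is stale for $c_j$, then $h_j(t_a)$ is determined by the earlier values. The other signs at $t_a$ are conditionally independent and uniform. Indeed, the value of a random affine function outside a flat is independent of its restriction to that flat.

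Let $\sigma(a,i)$ count the indices $j\in J_i$ for which $t_a$ is stale. By admissibility, at least $|T|n/2$ pairs $(a,i)$ have $\sigma=\sigma(a,i)\le\sqrt s$. For such a pair, $g_i(t_a)$ vanishes when a sum of $s-\sigma\ge s/2$ independent signs takes a prescribed value. That value has the parity of $s-\sigma$, since $s$ is even, and its magnitude is at most $\sqrt s\le s-\sigma$. By Stirling's formula, the conditional probability of vanishing is at least $2\gamma/\sqrt s$ for an absolute constant $\gamma>0$.

Different groups use different signs. Therefore

$$\Pr[F\ne0\text{ on all of }T]\le(1-2\gamma/\sqrt s)^{|T|n/2}\le\exp(-\gamma|T|n/\sqrt s).$$

By (3), the union of these events has smaller probability than the event $F(0)\ne0$. $\square$

We will verify (3) using a simple count. A flat of dimension less than $k$ is the affine hull of $k$ points, not necessarily distinct. So, for $\ell\le m$,

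$$\#\{\text{sequences of length }\ell\text{ in a flat of dimension}<k\}\le2^{mk}2^{k\ell}\le4^{mk}. \tag{4}$$

### B. Flats of Dimension up to $m/\operatorname{polylog}m$

We first construct linear maps that have few collisions on every small set.

**Lemma 2.** *Let $m\ge3$ and $\mu\ge1$ be integers, and let $\lambda\ge4$ be a power of two. There are at least $\lambda m/4$ linear maps $c_j:\mathbb F_2^m\to\mathbb F_2^{w}$, with $w=2\mu\log\lambda$, such that every set $T$ of at most $2^\mu$ points satisfies*

$$\sum_j\big(|T|-|c_j(T)|\big)\le7\mu m|T|.$$

*Proof.* We use the Garcia-Stichtenoth tower $\mathcal K_1\subset\mathcal K_2\subset\cdots$ over $\mathbb F_{\lambda^2}$ [21]. The field $\mathcal K_t$ has genus less than $\lambda^t$ and at least $(\lambda-1)\lambda^t$ rational places. Each step is Galois of degree $\lambda$.

For every power of two $G$, there is then a function field over $\mathbb F_{\lambda^2}$ with genus at most $G$ and at least $(\lambda-1)G$ rational places. If $G\le\lambda$, take the rational function field. Otherwise write $G=\lambda^t/e$ with $t\ge2$ and $1\le e<\lambda$. Since the Galois group of $\mathcal K_t/\mathcal K_{t-1}$ is a 2-group, there is an intermediate field of index $e$ in $\mathcal K_t$. The Hurwitz formula bounds its genus by $G$. Every rational place of $\mathcal K_t$ lies over one of its rational places, with at most $e$ over each.

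Choose $m/2<G\le m$, and let $g\le m$ be the genus of the resulting field. Fix a rational place $\mathfrak p_\infty$ and denote the others by $\mathfrak p_j$. There are at least $(\lambda-1)m/2-1\ge\lambda m/4$ of them.

A function field of genus $g$ over a finite field has places of every degree at least $4g+3$ [22, Cor. 5.2.10]. Let $\mathfrak e$ be a place of degree $5m$, and identify $\mathbb F_2^m$ with an additive subgroup of its residue field $\kappa$. Since $\deg(7m\mathfrak p_\infty-\mathfrak e)=2m\ge2g-1$, the Riemann-Roch theorem shows that reduction at $\mathfrak e$ maps $\mathcal L(7m\mathfrak p_\infty)$ onto $\kappa$. Let $\psi$ be a linear right inverse of this map, and define

$$c_j(x)=\big(\psi(x^{2^i})(\mathfrak p_j)\big)_{0\le i<\mu}\in\mathbb F_{\lambda^2}^{\,\mu}\cong\mathbb F_2^w.$$

These maps are $\mathbb F_2$-linear because squaring is.

Given $T$, form the square matrix whose entry in row $x\in T$ and column $0\le l<|T|$ is

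$$\prod_{i<\mu}\psi(x^{2^i})^{l_i},$$

where the $l_i$ are the binary digits of $l$. At $\mathfrak e$ it reduces to the Vandermonde matrix $(x^l)$, so its determinant $\Delta$ is nonzero. Since $\Delta\in\mathcal L(7\mu m|T|\mathfrak p_\infty)$, it has at most $7\mu m|T|$ zeros, counted with multiplicity.

Rows with the same value of $c_j(x)$ agree at $\mathfrak p_j$. Subtracting one row of each class from the others leaves $|T|-|c_j(T)|$ rows that vanish there. Thus $\Delta$ vanishes at $\mathfrak p_j$ to at least that order. Summing over $j$ proves the lemma. $\square$

The next lemma handles one dimension at a time.

**Lemma 3.** *There is an absolute constant $\delta_0\in(0,1)$ with the following property. Let $0<\delta\le\delta_0$, let $k\ge1$ be an integer, and put*

$$\beta=\lceil\log(k/\delta)\rceil,\qquad \ell=\lceil k\beta^6/\delta^2\rceil.$$

*If $\ell\le m$, then some $F:\mathbb F_2^m\to\mathbb Z$ has $F(0)\ne0$, $|\operatorname{supp}\widehat F|\le2^{\delta m}$, and $\nu_{\operatorname{supp}F}(k-1)<\ell$.*

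*Proof.* Taking $\delta_0$ small makes $\beta$ as large as needed. Apply Lemma 2 with $\mu=3\beta$ and $\lambda=4^\beta$, so that $w=12\beta^2$. Put

$$n=\lfloor\delta m/(25\beta^2)\rfloor\ge\delta m/(26\beta^2),$$

and let $s$ be the least even integer with $\sqrt s\ge14\mu m/n$. Then $s\ge4$ and $\sqrt s\le1100\beta^3/\delta$. Since $k/\delta\le2^\beta$, for large $\beta$ we have

$$\ell\le2^\mu,\qquad s\le2^{\beta^2},\qquad ns\le48400\,\beta^4m/\delta\le\lambda m/4.$$

We may therefore keep $ns$ of the maps, and $(s4^w)^n\le2^{25\beta^2n}\le2^{\delta m}$.

Let $\mathcal T$ consist of the sequences of $\ell$ distinct points that lie in a flat of dimension less than $k$. A stale term shares its cell with an earlier term. By Lemma 2, each sequence has at most $7\mu m\ell\le\ell n\sqrt s/2$ stale pairs, so it is admissible.

Finally, $\ell n/\sqrt s\ge km\beta/28600$. By (4), the sum in (3) is at most

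$$4^{mk}\exp(-\gamma km\beta/28600)<2^{-m}\le2^{-n}.$$

Lemma 1 now gives $F$. $\square$

### C. Flats of Dimension Proportional to $m$

For the largest flats, we use random maps with a constant number of cells. They let us double the dimension at a constant cost in the cluster profile.

**Lemma 4.** *For every $\delta>0$ there are constants $Z\ge1$ and $\tau\in(0,1)$ such that, for large $m$, some $F:\mathbb F_2^m\to\mathbb Z$ has $F(0)\ne0$, has $|\operatorname{supp}\widehat F|\le2^{\delta m}$, and has the following property. Let $k$ be even with $Z^3\le k\le m/Z^4$. If a nonempty set $X\subseteq\operatorname{supp}F$ lies in a flat of dimension less than $k$, then some flat of dimension less than $k/2$ contains more than $\tau|X|$ points of $X$.*

*Proof.* Let $Z\ge32$ be a sufficiently large power of two, and set

$$s=Z^4,\qquad n=\lfloor m/Z\rfloor,\qquad w=10\log Z,\qquad\tau=2^{-w-8Z^2}.$$

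Then $n\ge m/(2Z)$ and $(s4^w)^n\le Z^{24m/Z}\le2^{\delta m}$.

For $k$ in the stated range, put $\ell=Z^4k\le m$. A linear map $c:\mathbb F_2^m\to\mathbb F_2^w$ *fails* on a sequence of length $\ell$ if more than $\ell/(4Z^2)$ terms are stale for $c$. Call the sequence *typical* if it lies in a flat of dimension less than $k$ and a uniformly random $c$ fails on it with probability at most $2^{-k}$.

*Step 1: A set $X$ that violates the conclusion contains a typical sequence.* Suppose that every flat of dimension less than $k/2$ contains at most $\tau|X|$ points of $X$. Draw $t_1,\dots,t_\ell$ independently and uniformly from $X$, and draw $c$ independently. By averaging, it suffices to show that $c$ fails with probability at most $2^{-k}$.

Consider $k/2+1$ specified terms. Given their values, they share a cell with probability $2^{-wD}$, where $D$ is the dimension of their affine hull. Each of these terms after the first lies in the hull of its predecessors among them with conditional probability at most $\tau$. Hence $\mathbb E\,2^{-wD}\le(2^{-w}+\tau)^{k/2}$. The probability that some cell receives more than $k/2$ terms is therefore at most

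$$\binom{\ell}{k/2+1}(2Z^{-10})^{k/2}\le(6Z^4)^k(2Z^{-10})^{k/2}\le(9/Z)^k.$$

Next, call a term *exposed* if it is stale and has at most $k/2$ predecessors in its cell. Given $c$ and the earlier terms, an exposed term must fall in one of at most $2^w$ flats of dimension less than $k/2$. This has probability at most $2^w\tau=2^{-8Z^2}$. By a union bound over sets of positions, more than $\ell/(4Z^2)$ terms are exposed with probability at most $2^\ell2^{-2\ell}$.

If no cell receives more than $k/2$ terms, then every stale term is exposed. The failure probability is thus at most $(9/Z)^k+2^{-\ell}\le2^{-k}$.

*Step 2: Some $F$ vanishes at a term of every typical sequence.* Choose $c_1,\dots,c_{ns}$ independently and uniformly. Since $ns\le Z^3m\le km$, the probability that at least $4m$ of them fail on a given typical sequence is at most $2^{ns}2^{-4mk}\le2^{-3mk}$. By (4), the sum of these probabilities over all $k$ and all typical sequences is less than one.

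Fix maps for which none of these events occurs. Every typical sequence then has at most

$$\frac{ns\ell}{4Z^2}+4m\ell\le\frac{\ell nZ^2}{2}$$

stale pairs, so it is admissible. Also $\ell n/\sqrt s\ge Zkm/2$. For large $Z$, the sum in (3) is therefore at most

$$\sum_{k\ge1}4^{mk}e^{-\gamma Zkm/2}<2^{-m}\le2^{-n}.$$

Lemma 1 gives $F$, and Step 1 shows that it has the required property. $\square$

*Proof of Proposition 2.* Let $2^A$ be the least power of two exceeding $m/(\log m)^{11}$. For $1\le a\le A$, apply Lemma 3 with $k=2^a$ and $\delta_a=\delta_0\varepsilon/(4a^2)$. The corresponding length is

$$\ell_a=O\big(\varepsilon^{-2}k\log^{10}(k/\varepsilon)\big),$$

which is at most $m$ once $m$ is large in terms of $\varepsilon$.

Let $F$ be the product of these $A$ functions and the function of Lemma 4 with $\delta=\varepsilon/2$. Then $F(0)\ne0$. Since $\sum_a\delta_a<\varepsilon/2$, we also have $|\operatorname{supp}\widehat F|\le2^{\varepsilon m}$. Put $S=\operatorname{supp}F$.

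For $1\le d<2^A$, choose $a$ with $d<2^a\le2d$. Then $\nu_S(d)<\ell_a$. This proves (2), and it proves (1) for $4\le d<2^A$.

For a power of two $k$ with $2^A<k\le m/Z^4$, Lemma 4 gives

$$\nu_S(k-1)\le\tau^{-1}\nu_S(k/2-1).$$

At most $11\log\log m$ halvings lead back to $\nu_S(2^A-1)\le m$. Thus, for $2^A\le d\le m/(2Z^4)$,

$$\nu_S(d)\le m(\log m)^{11\log(1/\tau)}\le d(\log m)^{11+11\log(1/\tau)}.$$

In this range $\log m\le(\log d)^2$, and (1) follows. $\square$

### D. Balancing a Function and Its Transform

We now combine two unbalanced functions by a random restriction and a random quotient.

**Lemma 5.** *Let $\rho$ be sufficiently large, and let $u$ be an integer with $1\le u\le\rho/40$. Put $M=\rho+2u$, $m_1=\lfloor M/2\rfloor$, and $m_2=\lceil M/2\rceil$. For $i=1,2$, let $F_i\ne0$ be a function on $\mathbb F_2^{m_i}$ with $|\operatorname{supp}\widehat F_i|^2\le2^u/8$. Then some $f\ne0$ on $\mathbb F_2^\rho$ satisfies $|\operatorname{supp}f|\le2^{m_1}$, $|\operatorname{supp}\widehat f|\le2^{m_2}$, and*

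$$\nu_{\operatorname{supp}f}(d)\le\nu_{\operatorname{supp}F_1}(3d+2),\qquad\nu_{\operatorname{supp}\widehat f}(d)\le\nu_{\operatorname{supp}F_2}(3d+2)$$

*for all $0\le d\le\rho/100$.*

*Proof.* Define $f_0(x,y)=F_1(x)\widehat F_2(y)$ on $\mathbb F_2^M$. The supports of $f_0$ and $\widehat f_0$ are

$$A_0=\operatorname{supp}F_1\times\operatorname{supp}\widehat F_2,\qquad B_0=\operatorname{supp}\widehat F_1\times\operatorname{supp}F_2.$$

Both have at most $2^{0.6M}$ elements. Choose a uniformly random pair of subspaces $U\subset W\subset\mathbb F_2^M$ with $\dim U=\operatorname{codim}W=u$. We claim that each of the following properties fails with probability at most $1/8$.

- **(a)** Projection to the first factor is injective on the intersection of $A_0$ with each coset of $W$.
- **(b)** For each $d\le\rho/100$, every subset of $A_0$ whose image modulo $U$ has affine dimension at most $d$ itself has affine dimension at most $3d+2$.

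If (a) fails, then $W$ contains a nonzero vector $(0,y+y')$ with $y,y'\in\operatorname{supp}\widehat F_2$. There are at most $2^u/8$ such vectors, and each lies in $W$ with probability at most $2^{-u}$.

If (b) fails for some $d$, then there are $3d+4$ affinely independent points of $A_0$ whose differences span a space meeting $U$ in dimension at least $j=2d+3$. That space has dimension $3d+3\le0.05M$, so it has at most $2^{0.05Mj}$ subspaces of dimension $j$. Each lies in $U$ with probability at most $2^{-(M-u)j}\le2^{-0.95Mj}$. The failure probability for this $d$ is therefore at most

$$2^{0.6M(3d+4)-0.9M(2d+3)}=2^{-0.3M}.$$

Summing over $d$ proves the claim.

The pair $W^\perp\subset U^\perp$ has the same distribution as $U\subset W$. The same bounds thus hold for this pair, the set $B_0$, and projection to the second factor. Fix $U,W$ with all four properties.

Choose $z\in A_0$. For $\zeta\in\mathbb F_2^M$, define a function on $W/U$ by

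$$f(v+U)=\sum_{v'\in v+U}f_0(z+v')(-1)^{\zeta\cdot v'}.$$

The average of $f(U)$ over $\zeta$ is $f_0(z)\ne0$, so we may fix $\zeta$ with $f\ne0$.

Each point of $\operatorname{supp}f$ has a representative $v'\in W$ with $z+v'\in A_0$. By (a), the chosen points $z+v'$ project injectively into $\operatorname{supp}F_1$, so $|\operatorname{supp}f|\le2^{m_1}$. By (b), those coming from a flat of dimension at most $d$ project into a flat of dimension at most $3d+2$. This proves the claims for $f$.

The dual of $W/U$ is $U^\perp/W^\perp$, and dual bases identify both spaces with $\mathbb F_2^\rho$. By Fourier inversion, $\widehat f(\theta+W^\perp)$ is a constant multiple of

$$\sum_{\theta'\in\theta+W^\perp}\widehat f_0(\zeta+\theta')(-1)^{z\cdot\theta'},\qquad\theta\in U^\perp.$$

The same argument, applied to $B_0$, proves the claims for $\widehat f$. $\square$

### E. Transfer to the DGF

*Proof of Proposition 1.* Put $B=P+Q\bmod2$ and $q(x)=xPx^\top-xQx^\top\bmod4$. Then $q(x+y)=q(x)+q(y)+2xBy^\top$ for $x,y\in\mathbb F_2^m$. The $(c,b)$ entry of $\Gamma_Q^*\Gamma_P$ is $G(b+c)$, where

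$$G(t)=N^{-1}\sum_x\mathrm i^{q(x)}(-1)^{t\cdot x}.$$

Replacing $x$ by $x+y$ gives

$$G(t+yB)=\mathrm i^{-q(y)}(-1)^{t\cdot y}G(t). \tag{5}$$

Taking $y\in\ker B$ shows that any two points of $\operatorname{supp}G$ differ by an element of $(\ker B)^\perp=\operatorname{im}B$. Thus $G$ is supported on one coset $t_0+\operatorname{im}B$, which gives the block structure. By (5), $|G|$ is constant on this coset, and unitarity makes its value $2^{-\rho/2}$.

Let $Y$ be a complement of $\ker B$. A block has labels $b=b_0+yB$ and $c=b_0+t_0+zB$ with $y,z\in Y$. By (5), its entries are

$$G(t_0)\,\omega(y)\,\omega(z)\,(-1)^{yBz^\top},\qquad\omega(y)=\mathrm i^{-q(y)}(-1)^{t_0\cdot y}.$$

The form $yBz^\top$ is nondegenerate on $Y$. Writing $y$ and $z$ in dual bases completes the proof. $\square$

*Proof of Theorem 1.* Fix two bases $\Gamma_P,\Gamma_Q$ of $\Phi$. The rank $\rho$ of $P+Q$ satisfies $m/2\le\rho\le m$. Apply Lemma 5 with $u=\lfloor\varepsilon\rho/20\rfloor$, taking $F_1,F_2$ from Proposition 2 with parameter $\varepsilon/100$. For large $m$ this is allowed, because

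$$|\operatorname{supp}\widehat F_i|^2\le2^{\varepsilon\rho/50}\le2^u/8.$$

Let $f$ be the resulting function. Choose a block in Proposition 1, and let $v$ equal $D_2^{-1}f$ on its column labels and zero elsewhere. Then $v'=\Gamma_Q^*\Gamma_Pv$ equals $D_1\widehat f$ on its row labels and zero elsewhere. Thus $(v,-v')$ is a nonzero null vector of $[\Gamma_P\ \Gamma_Q]$. Its support $S$ satisfies

$$|S|\le2^{m_1}+2^{m_2}\le3N^{1/2+\varepsilon/20}\le N^{1/2+\varepsilon}.$$

Since $m_1,m_2\ge m/4$, Lemma 5 and Proposition 2 give (1) after enlarging $C_\varepsilon$.

They also give $\nu_S(d)=O(\varepsilon^{-2}d\log^{10}(d/\varepsilon))$ for $1\le d\le\sqrt m$, with an absolute implied constant. Put $y=\log(4/\varepsilon)\ge3$. At $d=d_\varepsilon$ this bound is $O(\varepsilon^{-2}(Cy)^{11})$, whereas $2^{d_\varepsilon}\ge\varepsilon^{-2}y^C$. For a sufficiently large absolute constant $C$, we obtain $\nu_S(d_\varepsilon)<2^{d_\varepsilon}$.

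It remains to show that such vectors span the null space. For $a,e\in\mathbb F_2^m$, the operator $g(x)\mapsto(-1)^{e\cdot x}g(x+a)$ sends the column $(P,b)$ to a unimodular multiple of the column $(P,b+e+aP)$, and likewise for $Q$. It therefore translates the coefficient supports in each basis, which preserves their sizes and cluster profiles.

These operators span all $N\times N$ matrices, so the images of $\Gamma_Pv\neq0$ under them span $\mathbb C^N$. The null vectors of $[\Gamma_P\ \Gamma_Q]$ are exactly the vectors $(\Gamma_P^*g,-\Gamma_Q^*g)$ with $g\in\mathbb C^N$. Hence vectors with the required supports span the null space of this pair.

Finally, the null spaces of the pairs $[\Gamma_{P_1}\ \Gamma_{P_j}]$, for $2\le j\le R$, form a direct sum of dimension $(R-1)N$. This is the dimension of $\mathcal N(\Phi)$. $\square$

## Appendix B: Proof of Theorem 2

For $A\subseteq\mathbb F_2^\rho$, let $E(A)$ count the quadruples in $A^4$ with sum zero. We use two published results, valid for nonempty sets and $M\ge2$.

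- *Balog-Szemerédi-Gowers theorem* [23]. If $E(A)\ge|A|^3/M$, then some $A'\subseteq A$ has $|A'|\ge M^{-O(1)}|A|$ and $|A'+A'|\le M^{O(1)}|A'|$.
- *Polynomial Freiman-Ruzsa theorem* [17]. If $|A'+A'|\le M|A'|$, then $A'$ is covered by at most $2M^{12}$ cosets of a subspace of size at most $|A'|$.

Together they show that $E(A)\ge|A|^3/M$ implies the existence of a flat $V$ with

$$|V|\le|A|,\qquad|A\cap V|\ge M^{-O(1)}|A|. \tag{6}$$

The hypothesis of the theorem gives $\|\Phi_S^*\Phi_S-I\|\ge3/4$. By Proposition 1, the coherence of $\Phi$ is at most $2^r/\sqrt N$. Gershgorin's theorem then yields $K2^r/\sqrt N\ge3/4$. In particular, $L\ge3R$ and $K\ge2^{m/4-1}$.

Partition $\Phi_S^*\Phi_S-I$ according to the bases. Its diagonal blocks vanish, so some off-diagonal block has norm at least $3/(4R)\ge1/L$. By Proposition 1, a submatrix of $H_\rho$, for some $\rho\ge m-2r$, also has norm at least $1/L$. Its row set $B$ and column set $A$ each have at most $K$ elements, and $A$ is an affine copy of a subset of some $S_P$.

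Let $f$ be a top right singular vector of this submatrix, with unit norm and extended by zero. The singular vector equation and the Cauchy-Schwarz inequality give $\|f\|_\infty^2\le L^2K2^{-\rho}$. Moreover,

$$L^{-4}\le\Big(\sum_{\xi\in B}|\widehat f(\xi)|^2\Big)^2\le K\|\widehat f\|_4^4\le K2^{-\rho}E(A)\|f\|_\infty^4.$$

Since $K^22^{-\rho}\le L^2$, it follows that

$$E(A)\ge L^{-8}2^{3\rho}K^{-3}\ge L^{-14}K^3.$$

As $E(A)\le|A|^3\le K^3$, we obtain $|A|\ge L^{-5}K$, and (6) applies with $M=L^{14}$. This proves the first assertion.

For the second, let $D=\dim V$, and let $\alpha\ge L^{-O(1)}$ be the density of $A$ in $V$. We use the standard cube argument. Suppose that a set $X$ has at least two points and has density at least $\eta$ in a binary vector space. By averaging, $X\cap(X+t)$ has density at least $\eta^2/2$ for some $t\ne0$. This intersection descends to a set of the same density in the quotient by $\{0,t\}$.

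Start from $A\cap V$ and repeat this step. After $i$ steps, the set has density at least $2(\alpha/2)^{2^i}$ in a space of dimension $D-i$, and each of its points represents an $i$-dimensional flat inside $A$. It has at least two points whenever $D\ge2^{i+1}\log(2/\alpha)$. Thus, if $D\ge1$, the set $A$ contains a flat of dimension at least

$$\Big\lfloor\log\frac{D}{\log(2/\alpha)}\Big\rfloor.$$

We have $D\ge m/4-O(\log L)$ and $\log(2/\alpha)=O(\log L)$. If $m/\log L$ exceeds a suitable absolute constant, then $D\ge m/8$ and the second assertion follows. Otherwise it holds trivially for large $C_1$, because a single point is a flat. $\square$
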